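# The Value of Sequential Sampling for Contextual Selection

Claude

*Autonomous unpublished manuscript*

## 1. Selection with Contextual Information

In contextual selection, each of $M$ alternatives has an unknown performance $\theta_i(x)$ that depends on covariates $x$. A budget of noisy samples is spent offline to learn which alternative suits which individual.

Zhang (2019) and Ding et al. (2022) model the performances as independent Gaussian processes and prove that a myopic sequential strategy is consistent. Zhang (2019) compares it with two benchmarks, successive allocation and large-variance-first. Neither benchmark uses the observed responses, so both are *fixed designs*, whose samples could all be taken in parallel. Neither is chosen to be the best fixed design.

**Goal:** determine how much more the best sequential strategy can be worth than the best fixed design with the same budget.

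Suppose that the population has $K\le\infty$ distinct covariate values, and let $m=\min(M,K)$. We obtain three answers.

- The largest possible ratio of the two values is
$$\ln\ln m-\ln\ln\ln\ln m+O(1).$$
- If sampling is limited to $r$ batches, the largest ratio is asymptotic to $r\big(1-(\ln m)^{-1/r}\big)$, uniformly in $r$.
- Without covariates the ratio is bounded, however many alternatives there are.

The reason for the double logarithm is as follows. Explaining a variance $t$ for each of $e^{\ell}$ alternatives is worth about $\sqrt{2t\ell}$. With covariates, the designs with $t=1/(2\ell)$ can all cost about the same, because fine features of $\theta_i$ take many more samples to learn than coarse ones. Each of these designs is worth about $1$, and so is their union. A sequential strategy passes the winners from one scale to the next and collects $\int d\ell/\ell$.

## 2. Related Literature

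- **Contextual selection.** Ding et al. (2022) prove consistency. Cakmak et al. (2022) and Li et al. (2022) give convergence rates as the budget grows. Our bounds compare optimal strategies at every budget.
- **Ranking and selection.** With two alternatives, common noise and no covariates, a fixed design is optimal (Frazier et al., 2008). For many alternatives, Guha and Munagala (2008) give constant-factor approximations by policies that remain adaptive.
- **Stochastic probing.** For monotone submodular rewards of independent variables, each revealed by one probe, adaptivity gains at most a constant factor (Asadpour and Nazerzadeh, 2016; Gupta et al., 2017; Bradac et al., 2019). We borrow from this literature the device of replaying a random path of the adaptive strategy. In our problem the variables are revealed gradually, and no constant bound holds.
- **Decoupling.** Kesselheim et al. (2024) relate adaptivity gaps to decoupling inequalities. Theorem 1 of Cox and van Winden (2024), combined with replay, bounds our ratio by $O(\sqrt{\ln M})$. This is the best bound we know how to extract from earlier work. It is also the true order of the decoupling constant for general dyadic martingales in $\ell^\infty_M$ (Cox and Geiss, 2018). We improve it exponentially, and determine the constant up to an additive $O(1)$, for Gaussian increments that move one coordinate at a time.
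- **Techniques.** Our upper bound uses a soft maximum with a varying temperature, as in exponential weighting (Cesa-Bianchi and Lugosi, 2006). Our lower bound uses staged elimination, as in Valiant (1975) and Karnin et al. (2013). The resulting sum of Gaussian maxima resembles that in the model of Derrida (1985).

## 3. Bayesian Formulation

### Model

Let $M\ge2$ and let $\mathcal X\subset\mathbb R^d$ be compact. Under the prior, $\theta_1,\dots,\theta_M$ are independent Gaussian processes on $\mathcal X$ with continuous means $\mu_i^0$ and continuous covariances $k_i^0$. Sampling $(i,x)$ returns $\theta_i(x)$ plus independent $\mathcal N(0,\lambda_i)$ noise. The posterior mean and covariance after $n$ samples are $\mu_i^n$ and $k_i^n$. The population is a probability measure $\gamma$ on $\mathcal X$, and the budget is $N\ge1$.

### Objective

The *value* of a possibly randomized strategy $\pi$ is
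$$V(\pi)=\mathbb E^\pi\int_{\mathcal X}\Big[\max_i\mu_i^N(v)-\min_i\mu_i^0(v)\Big]\gamma(dv).$$
This is the objective of Zhang (2019), minus a constant that fixes its origin. When the prior means agree, it is the expected value of the information collected.

An *$r$-batch strategy* takes its samples in at most $r$ batches. The size and content of each batch may depend on the outcomes of earlier batches only. Let $V_r$ be the supremum of $V(\pi)$ over these strategies. Thus $V_1$ is the value of the best fixed design, and $V_\infty$ is the value of the best sequential strategy.

Define
$$\Gamma_r(M,K)=\sup \frac{V_r}{V_1}.$$
The supremum is over all budgets and all models with $M$ alternatives that satisfy assumptions (i) and (ii) below.

## 4. Asymptotic Analysis

Write
$$m=\min(M,K),\qquad L=\ln\ln m,\qquad G_r(L)=r\big(1-e^{-L/r}\big).$$
Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line, and $m_0$ is a sufficiently large absolute constant.

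**Theorem.** *The gain from sequential sampling satisfies*

*(a) $\Gamma_\infty(M,K)=L-\ln\ln L+O(1)$ for $m\ge m_0$, with an absolute implied constant;*

*(b) $\Gamma_r(M,K)=(1+o(1))\,G_r(L)$ as $m\to\infty$, uniformly in $1\le r<\infty$;*

*(c) $\Gamma_\infty(M,K)\le C$ for $m<m_0$, and in particular for $K=1$;*

*where the models are required to satisfy*

*(i) $k_i^0(x,x)=\tau_i^2>0$ and $\lambda_i>0$ do not depend on $x$;*

*(ii) $\gamma$ is supported on at most $K$ points, with no restriction if $K=\infty$.*

The lower bounds already hold with one covariate in $[0,1]$, identical centered priors and unit noise. The population is uniform on $[0,1]$, or on a grid if $K<\infty$. The covariance is a finite mixture of exponential kernels, so it is stationary, positive, continuous and decreasing. These priors therefore meet the assumptions of the consistency theorem in Zhang (2019).

## 5. Proof

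Steps 1–4 prove the upper bounds, and Steps 5–7 prove the lower bounds.

Let $Z,Z_1,Z_2,\dots$ be independent standard normal variables, with density $\phi$. For $t\in[0,\infty)^M$ and $s\ge0$, put
$$A(t)=\mathbb E\max_i\sqrt{t_i}\,Z_i,\qquad t_{\max}=\max_i t_i,\qquad e_k=\mathbb E\max_{i\le k}Z_i,\qquad g(s)=\mathbb E(\sqrt s\,Z-1)^+.$$
By Jensen's inequality, $A$ is nondecreasing in each coordinate. This and the standard estimates of $e_k$ give
$$A(t)\ge\sqrt{t_{\max}/2\pi},\qquad \sqrt{2\ln(k+1)}-C\le e_k\le\sqrt{2\ln k}.\tag{1}$$
Since $g'(s)=\phi(s^{-1/2})/(2\sqrt s)$, the function $g$ is increasing, and it is convex on $[0,1]$. Also $g(s)\le e^{-1/(2s)}$ on $(0,1]$, and $g(s)\sim s^{3/2}\phi(s^{-1/2})$ as $s\to0$.

### Step 1: A maximal inequality

Call an adapted process $X^0=0,X^1,\dots,X^N$ in $\mathbb R^M$ a *sampling martingale* if it has the following form. At step $n$ only one coordinate $a_n$ moves, and its increment is conditionally $\mathcal N(0,\sigma_n^2)$. Both $a_n$ and $\sigma_n$ are known before the step, and $\sigma_n$ is bounded. Steps with $\sigma_n=0$ are ignored.

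Let $t_i^n$ be the sum of $\sigma_l^2$ over the steps $l\le n$ with $a_l=i$. Put $t=t^N$ and $u_n=t^n_{a_n}$. Comparison with $\int du/\sqrt u$ gives, for every $i$ and $U$,
$$\sum_{n:\,a_n=i,\ u_n\le U}\frac{\sigma_n^2}{\sqrt{u_n}}\le2\sqrt U.\tag{2}$$
Define
$$Q_n(s)=\max\big(1,\#\{i:t_i^n\ge s\}\big),\qquad B_n(u)=\sup_{0<s\le u}\sqrt{2s\ln Q_n(s)}.$$
The function $B_n(u)$ is known before step $n$, and it is nondecreasing in both $n$ and $u$.

**Lemma 1.** *Every sampling martingale satisfies*
$$\mathbb E\max_iX_i^N\le\mathbb E\max_i\sum_{n:\,a_n=i}B_N(u_n)\frac{\sigma_n^2}{u_n}+11\,\mathbb E\sqrt{t_{\max}}.$$

*Proof.* Let $\psi(y,T)=T\ln(1+e^{y/T})$ for $T>0$, and let $\psi(y,0)=y^+$. Then
$$\psi(y,T)=\max_{0\le p\le1}\{py+TH(p)\},$$
where $H$ is the binary entropy. Hence $\psi$ is subadditive in $(y,T)$, nondecreasing in $T$, and at least $y^+$.

Define the predictable quantities
$$w_n=1+\frac{B_n(u_n)}{\sqrt{u_n}},\qquad T_n=\frac{u_n}{w_n\sqrt{u_n}},\qquad \delta_n=\frac{\sigma_n^2}{w_n\sqrt{u_n}},\qquad c_n=\frac{(w_n+2)^2}{2}.$$
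Give each coordinate $i$ a temperature and an offset $o_i$, both initially zero. At step $n$, set the temperature of $a_n$ to $T_n$, and increase its offset by $c_n\delta_n+\sigma_n^2/(2T_n)$.

Let $T$ and $y=X_i-o_i$ be the values for $i=a_n$ just before this step. The denominator $w_n\sqrt{u_n}=\sqrt{u_n}+B_n(u_n)$ is nondecreasing along the steps of one coordinate, so $T_n\le T+\delta_n$. Concavity of the logarithm, followed by monotonicity and subadditivity, gives
$$\mathbb E_Z\,\psi\Big(y-c_n\delta_n+\sigma_nZ-\frac{\sigma_n^2}{2T_n},\,T_n\Big)\le\psi(y-c_n\delta_n,T_n)\le\psi(y,T)+\delta_ne^{-c_n}.$$
Sum over the steps and use $\max_iX_i\le\max_io_i+\sum_i(X_i-o_i)^+$. For the final offsets, this yields
$$\mathbb E\max_iX_i^N\le\mathbb E\max_io_i+\mathbb E\sum_n\delta_ne^{-c_n}.\tag{3}$$

The increase of the offset at step $n$ equals
$$\Big(w_n+2+\frac2{w_n}\Big)\frac{\sigma_n^2}{\sqrt{u_n}}\le B_N(u_n)\frac{\sigma_n^2}{u_n}+5\frac{\sigma_n^2}{\sqrt{u_n}}.$$
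By (2), the last terms add up to at most $10\sqrt{t_{\max}}$ for each coordinate.

We bound the last sum in (3) along each path. For integers $k\ge1$ and $j\ge0$, let $\rho_{k,j}=\sqrt{t_{\max}}\,(1+1/k)^{-j}$. Group together the steps with
$$k\le w_n<k+1,\qquad \rho_{k,j+1}<\sqrt{u_n}\le\rho_{k,j}.$$
Suppose that a group involves $Q\ge1$ coordinates, and let $n$ be its last step. All these coordinates have $t_i^n\ge\rho_{k,j+1}^2$. Therefore
$$\rho_{k,j+1}\sqrt{2\ln Q}\le B_n(u_n)\le k\rho_{k,j},$$
which gives $Q\le e^{(k+1)^2/2}$. By (2), the $\delta_n$ of one coordinate add up to at most $2\rho_{k,j}/k$ within the group. Hence
$$\sum_n\delta_ne^{-c_n}\le\sum_{k\ge1}e^{(k+1)^2/2-(k+2)^2/2}\sum_{j\ge0}\frac{2\rho_{k,j}}k\le4\sqrt{t_{\max}}\sum_{k\ge1}e^{-k-3/2}\le\sqrt{t_{\max}}.\qquad\blacksquare$$

### Step 2: Comparison with independent normal variables

**Lemma 2.** *Let $\bar m\ge m_0$ and $\bar L=\ln\ln\bar m$. Suppose that on every path at most $\bar m$ coordinates of a sampling martingale move. Then*
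$$\mathbb E\max_iX_i^N\le(\bar L-\ln\ln\bar L+C)\,\mathbb EA(t).$$
*If, in addition, every coordinate moves at most $r$ times, then*
$$\mathbb E\max_iX_i^N\le(G_r(\bar L)+C)\,\mathbb EA(t).$$

*Proof.* We bound the right side of Lemma 1 along each path with $t\ne0$. By scaling, assume that $A(t)=1$. Then $t_{\max}\le2\pi$ by (1).

Delete one largest coordinate of $t$, and let $\alpha\in[0,1]$ be the expected maximum of the remaining variables $\sqrt{t_i}Z_i$. Jensen's inequality gives
$$1\ge\mathbb E\max(\sqrt{t_{\max}}Z,\alpha)\ge\alpha+g(t_{\max}).\tag{4}$$
If $Q_N(s)\ge2$, then $\sqrt s\,e_{Q_N(s)-1}\le\alpha$. By (1), it follows that
$$B_N(u)\le\min\big(\sqrt{2u\ln\bar m},\ \alpha+C\sqrt u\big).$$

Fix a coordinate and consider its sum in Lemma 1. By (2), its steps with $u_n\le1/\ln\bar m$ contribute at most $2\sqrt2$. Its next step contributes at most $C$.

For the remaining steps, write $\sigma_n^2/u_n=1-e^{-x_n}$, where $x_n=\ln\big(u_n/(u_n-\sigma_n^2)\big)$. The $x_n$ telescope, so $\sum x_n\le(\bar L+\ln t_{\max})^+$. Using (2) for the term $C\sqrt u$, we find that the whole sum is at most
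$$C+\alpha\sum(1-e^{-x_n}).\tag{5}$$

If there are at most $r$ terms, concavity bounds (5) by $C+G_r(\bar L+\ln2\pi)$. Since $G_r$ is 1-Lipschitz, the second claim follows.

In general, (5) is at most $C+\alpha(\bar L+\ln t_{\max})^+$. This proves the first claim if $t_{\max}\le2/\ln\bar L$. Otherwise $g(t_{\max})\ge g(2/\ln\bar L)\ge\bar L^{-1/2}$. Then (4) gives $\alpha\le1-\bar L^{-1/2}$, so (5) is at most $\bar L-\sqrt{\bar L}+C$, which also suffices. $\blacksquare$

### Step 3: Replaying a strategy

Fix a strategy $\pi$ and a covariate value $v$, and put $X_i^n(v)=\mu_i^n(v)-\mu_i^0(v)$. Sampling $(i,x)$ at time $n$ moves only coordinate $i$. The increment is conditionally normal, with mean zero and variance
$$\frac{k_i^n(v,x)^2}{k_i^n(x,x)+\lambda_i}=k_i^n(v,v)-k_i^{n+1}(v,v).$$
So $X(v)$ is a sampling martingale, and $t_i(v)=k_i^0(v,v)-k_i^N(v,v)$ is the explained variance.

The vector $t(v)$ depends only on the list $D$ of sampled pairs $(i,x)$. If $D$ is used as a fixed design, then the $X_i^N(v)$ are independent $\mathcal N(0,t_i(v))$ variables. Consequently,
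$$V_1\ge V(D)\ge\max\Big\{\int A(t(v))\,\gamma(dv),\ \int\big(\max_i\mu_i^0-\min_i\mu_i^0\big)\,d\gamma\Big\}.\tag{6}$$
In particular,
$$\mathbb E^\pi\int A(t(v))\,\gamma(dv)\le V_1,\qquad V(\pi)\le V_1+\int\mathbb E^\pi\max_iX_i^N(v)\,\gamma(dv).\tag{7}$$

Now let $\pi$ have $r$ batches. Given the past, a batch moves the coordinates by independent centered normal variables with known variances. We may therefore treat all the samples of one alternative in one batch as a single step. Each coordinate then moves at most $r$ times.

The first batch alone has value at most $V_1$. Each later batch adds at most $\mathbb E^\pi\int A(t(v))\gamma(dv)$, because $A$ is monotone. Hence
$$V_r\le rV_1.\tag{8}$$

### Step 4: Finitely many covariate values

When $K$ is small, all but $O(K^2)$ alternatives can be removed from the martingale at a bounded cost.

**Lemma 3.** *Let $K<\infty$. There are deterministic integers $\nu_i\ge0$ with the following property. Write $X(v)=X'+X''$, where $X'$ collects the increments from the first $\nu_i$ samples of each alternative $i$. Then, for every strategy and every $v$, at most $51K^2$ coordinates of $X''$ move, and at the final time $\mathbb E\max_iX_i'\le CV_1$.*

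*Proof.* If $N<K$, take $\nu_i=0$. Otherwise let $n_0=\lfloor N/K\rfloor$, so that $N<K(n_0+1)\le2Kn_0$. Rescale the responses so that $V_1=1/4$. Put
$$f_i(n)=\frac{n\tau_i^4}{n\tau_i^2+\lambda_i},\qquad p(s)=\mathbb P(\sqrt s\,Z>1).$$

Taking $n$ samples at $v$ explains a variance $f_i(n)$ of $\theta_i(v)$, and no other $n$ locations explain more. To see this, regress the process $\theta_i$ on $\theta_i(v)$. By assumption (i), the coefficients lie in $[-1,1]$. Even if the residual process is revealed, the posterior precision of $\theta_i(v)$ is at most $\tau_i^{-2}+n/\lambda_i$.

*A packing bound.* Suppose that $\sum_in_i\le n_0$. This allocation can be repeated at every support point of $\gamma$ within the budget. By (6), the variable $Y=\max_i\sqrt{f_i(n_i)}Z_i$ has $\mathbb EY\le1/4$.

By (1), $\mathbb EY^-\le\sqrt{f_1(n_1)/2\pi}\le\mathbb EY$. Hence $\mathbb P(Y>1)\le\mathbb EY^+\le1/2$, and independence gives $\sum_ip(f_i(n_i))\le\ln2$.

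Items of size at most $n_0$ and total size at most $N$ fit into at most $2N/n_0+1\le5K$ bins of capacity $n_0$. Therefore
$$\sum_ip(f_i(n_i))\le5K\qquad\text{whenever }\max_in_i\le n_0\text{ and }\sum_in_i\le N.\tag{9}$$

*The process $X''$.* Let $\nu_i$ be the largest $n\le n_0$ with $p(f_i(n))\le1/(10K)$. Consider the alternatives that are sampled more than $\nu_i$ times. Fewer than $K$ of them have $\nu_i=n_0$. Applying (9) to the others, with $n_i=\nu_i+1$, shows that they number at most $50K^2$.

*The process $X'$.* Only alternatives with $\nu_i\ge1$ contribute. Let $N_i$ be the number of samples of alternative $i$, and put
$$n_i^*=\min\big(\nu_i,\lceil\lambda_i/\tau_i^2\rceil\big),\qquad \bar t_i=f_i(n_i^*),\qquad q_i=\mathbb E\min(1,N_i/n_i^*).$$
The formula for $f_i$ gives $f_i(n)\le2\bar t_i\min(1,n/n_i^*)$ for all $n\le\nu_i$. So the accumulated variance $t_i'$ of $X_i'$ satisfies
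$$t_i'\le2\bar t_i,\qquad \mathbb Et_i'\le2\bar t_iq_i.$$

The vector $q$ lies in the polytope $\{0\le q_i\le1,\ \sum q_in_i^*\le N\}$. Each vertex of this polytope has at most one fractional coordinate, so (9) gives
$$\sum_iq_i\,p(\bar t_i)\le6K.\tag{10}$$

Let $\beta=1/\bar t_i$. We have $\beta\ge1$, because $p(\bar t_i)\le1/10$. The process $\cosh(\beta X_i')e^{-\beta^2t_i'/2}$ is a martingale, and $\beta^2t_i'/2\le\beta$. Thus
$$e^{-\beta}\,\mathbb E(\cosh\beta X_i'-1)\le\mathbb E\big(1-e^{-\beta^2t_i'/2}\big)\le\beta q_i.$$
Now use the elementary bounds $\cosh\beta x-1\ge\tfrac14\beta e^{3\beta}(x-3)^+$ and $p(s)\ge ce^{-1/s}$. They give
$$\mathbb E(X_i'-3)^+\le4q_ie^{-2\beta}\le Cq_i\,p(\bar t_i)^2\le Cq_i\,p(\bar t_i)/K.$$
By (10), $\mathbb E\max_iX_i'\le3+C$. $\blacksquare$

**Proof of the upper bounds.** Put $\bar m=\max(m_0,51m^2)$. If $M\le K$, apply Lemma 2 to $X(v)$.

If $M>K$, apply Lemma 3 to $X'$ and Lemma 2 to $X''$. The process $X''$ is a sampling martingale whose accumulated variances are at most $t(v)$. For an $r$-batch strategy, its steps can be merged as in Step 3.

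In both cases, (7) gives
$$\Gamma_\infty\le\bar L-\ln\ln\bar L+C,\qquad \Gamma_r\le G_r(\bar L)+C.$$
This proves (c). For $m\ge m_0$ we have $L\le\bar L\le L+1$, which gives the upper bound in (a).

For (b), use (8) when $r\le\sqrt L$, since then $r\le G_r(L)/(1-e^{-\sqrt L})$. When $r>\sqrt L$, we have $G_r(L)\ge G_{\sqrt L}(L)\to\infty$, so the additive constant is negligible. $\blacksquare$

### Step 5: A prior under which no fixed design does well

Let $J\ge1$, and let $z_0>z_1>\dots>z_{J+1}$ be real numbers satisfying
$$z_{j-1}-z_j\ge1,\qquad z_{J+1}\ge z_*,\qquad z_1=\sqrt{\ln m}-1.\tag{11}$$
Here $z_*$ is a sufficiently large absolute constant. The sequence will be chosen in Step 7.

Put $S_j=\tfrac12(z_j+2)^{-2}$. For $1\le j\le J$, define
$$s_j=S_j-S_{j-1},\qquad b_j=\big\lfloor e^{z_j^2-z_{j+1}^2}\big\rfloor,\qquad M_j=b_jb_{j+1}\cdots b_J,\qquad R_j=\big\lceil e^{z_j/2}\big\rceil,$$
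$$P_1=1,\qquad P_{j+1}=P_j\,b_j\big\lceil e^{z_j-z_{j+1}}\big\rceil,\qquad h_j=R_j/P_j.$$
In stage $j$ of the strategy in Step 6, there will be $P_j$ cells, $M_j$ candidates per cell and $R_j$ samples per candidate.

Take $\mathcal X=[0,1]$, $\mu_i^0=0$, $\lambda_i=1$, and
$$k_i^0(x,x')=\sum_{j=1}^Js_je^{-|x-x'|/h_j},\qquad N=\sum_{j=1}^JR_jP_jM_j.$$
Let $\gamma$ be uniform on $[0,1]$ if $K=\infty$, and uniform on $\{(l-\frac12)/K:1\le l\le K\}$ otherwise. We can write
$$\theta_i=\sum_j\sqrt{s_j}\,\xi_{ij},$$
where the $\xi_{ij}$ are independent stationary Ornstein–Uhlenbeck processes with unit variance and length scales $h_j$.

We record some properties of the parameters. The scales $h_j$ decrease, $\sum_js_j\le S_J\le1$, and $M_j\le e^{z_j^2-z_{J+1}^2}\le M$. For $j<J$, the ratio $P_{j+1}M_{j+1}/(P_jM_j)$ lies between $e^{z_j-z_{j+1}}$ and $e^{2(z_j-z_{j+1})}$. It follows that $P_J\le M_1e^{2z_1}\le m$ and $N\le CP_JM_Je^{z_J/2}$. Hence
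$$h_j\ge1/K,\qquad Nh_j\le Ce^{3z_j}M_j.\tag{12}$$

**Lemma 4.** *In this model, $V_1\le1+Ce^{-z_{J+1}^2}$.*

*Proof.* Fix a design, and let $D_i$ be its set of locations for alternative $i$. Revealing every $\xi_{ij}$ on $D_i$ without noise can only increase the explained variance. So
$$t_i(v)\le\sum_js_j\omega_{ij}(v),$$
where $\omega_{ij}(v)\in[0,1]$ is the variance of $\xi_{ij}(v)$ explained by the values of $\xi_{ij}$ on $D_i$.

For $v\notin D_i$, let $\rho_-$ and $\rho_+$ be the correlations of $\xi_{ij}(v)$ with its values at the nearest design points on the two sides. Take the correlation to be zero if there is no such point. By the Markov property,
$$\omega_{ij}(v)=\frac{\rho_-^2+\rho_+^2-2\rho_-^2\rho_+^2}{1-\rho_-^2\rho_+^2}\le\rho_-^2+\rho_+^2\le\sum_{x\in D_i}e^{-2|v-x|/h_j}.$$
The final bound also holds for $v\in D_i$. Each summand has $\gamma$-integral at most $h_j+2/K\le3h_j$. Therefore $\sum_i\int\omega_{ij}\,d\gamma\le3Nh_j$.

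Let $U$ be uniform on $[0,1]$. Convexity of $g$ gives
$$g\Big(\sum_js_j\omega_{ij}\Big)\le\mathbb E\,g\Big(\sum_js_j\mathbf 1\{U<\omega_{ij}\}\Big)\le\sum_j\omega_{ij}\,g(S_j).$$
The second inequality holds because a nonzero inner sum is at most $S_j$ for the largest $j$ with $U<\omega_{ij}$.

Since $A(t)\le1+\sum_ig(t_i)$, (12) shows that the value of the design is at most
$$1+\sum_j3Nh_je^{-(z_j+2)^2}\le1+Ce^{-z_{J+1}^2}\sum_je^{-z_j}\le1+Ce^{-z_{J+1}^2}.\qquad\blacksquare$$

### Step 6: A coarse-to-fine tournament

**Lemma 5.** *In the same model,*
$$V_J\ge\sum_{j=1}^J\sqrt{2s_j(z_j^2-z_{j+1}^2)}-Cz_J^{-1/2}.$$

*Proof.* **The strategy.** At level $j$, cut $[0,1]$ into $P_j$ equal cells. These partitions are nested. Every level-$j$ cell has $M_j$ candidates, and the candidates at level 1 are the alternatives $1,\dots,M_1$.

Batch $j$ does the following in each level-$j$ cell.

1. Sample each candidate at the midpoints of $R_j$ equal subintervals of the cell, and compute its score, defined below.
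2. Divide the candidates, in order of index, into groups of size $b_j$.
3. Keep the highest-scoring member of each group. If $j<J$, these members are the candidates in all subcells at the next level.

This uses $J$ batches and exactly $N$ samples. It leaves one winner $I(v)$ at each covariate value $v$.

To define the scores, generate the noise of all potential samples in advance, and fix $v$. Let $Y_{ij}$ be the average of the $R_j$ potential samples of alternative $i$ in the level-$j$ cell containing $v$. Let $W_{i1},\dots,W_{iJ}$ be the Gram–Schmidt orthonormalization of $Y_{i1},\dots,Y_{iJ}$ in $L^2(\mathbb P)$. The score of alternative $i$ in that cell is $W_{ij}$.

This score is a linear combination of $Y_{i1},\dots,Y_{ij}$, all of which have been observed for a candidate. Its coefficients depend on $v$ only through the level-$j$ cell. So the strategy is well defined.

**Its value.** The variables $W_{ij}$ are independent standard normals. Let $\kappa_j=\mathbb E[\theta_i(v)W_{ij}]$, which does not depend on $i$. The residuals $\theta_i(v)-\sum_j\kappa_jW_{ij}$ are centered and independent of all these scores, and hence of $I(v)$.

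Given the scores of levels $1,\dots,j$, the final winner is uniformly distributed among the group winners of level $j$, by symmetry of the remaining tournament. Thus $\mathbb EW_{I(v),j}=e_{b_j}$, and
$$\mathbb E\max_i\mu_i^N(v)\ge\mathbb E\,\theta_{I(v)}(v)=\sum_j\kappa_je_{b_j}.\tag{13}$$

**The coefficients $\kappa_j$.** Drop the index $i$, and write $\|\cdot\|$ for the $L^2(\mathbb P)$ norm. The variables $\zeta_l=\xi_l(v)$ are orthonormal. Consider the average of $\xi_l$ over the $R_j$ sample points of the level-$j$ cell.

- If $l\le j$, its squared distance from $\zeta_l$ is at most $2/(P_jh_l)\le2/R_j$.
- If $l>j$, distinct sample points have correlation at most $e^{-b_j/R_j^2}$. This is at most $1/R_j$, because $b_j\ge ce^{2z_j}$. So the average has variance at most $2/R_j$.

Including the noise, we obtain
$$\Big\|Y_j-\sum_{l\le j}\sqrt{s_l}\,\zeta_l\Big\|^2\le3/R_j.$$

Put $Y_0=0$ and $\hat\zeta_j=(Y_j-Y_{j-1})/\sqrt{s_j}$. The Gram–Schmidt orthonormalization of the $\hat\zeta_j$ is again $W_1,\dots,W_J$. We have
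$$s_j=\int_{z_j}^{z_{j-1}}(z+2)^{-3}\,dz\ge(z_j+3)^{-3}.\tag{14}$$
Hence $\|\hat\zeta_j-\zeta_j\|\le Ce^{-z_j/5}$, and by (11),
$$\eta_j:=\Big(\sum_{l\le j}\|\hat\zeta_l-\zeta_l\|^2\Big)^{1/2}\le Ce^{-z_j/5}\le\tfrac12.$$

Let $F=\sum_{l<j}y_l\hat\zeta_l$ have norm one. Then $\|F-\sum_{l<j}y_l\zeta_l\|\le|y|\,\eta_j$, where $|y|$ is the Euclidean norm. So $|y|\le2$ and $|\mathbb E[F\zeta_j]|\le2\eta_j$. Thus the projection of $\hat\zeta_j$ on the span of its predecessors has norm at most $3\eta_j$. It follows that $\|W_j-\zeta_j\|\le C\eta_j$. Since $\|\theta(v)\|\le1$, we conclude that
$$\kappa_j\ge\sqrt{s_j}-Ce^{-z_j/5}.$$

**Conclusion.** By (1) and (13),
$$V_J\ge\sum_j\sqrt{2s_j(z_j^2-z_{j+1}^2)}-C\sum_j\sqrt{s_j}-C\sum_jz_je^{-z_j/5}.$$
The last sum is at most $Cz_J^{-1/2}$. For the middle sum, cut each interval in (14) into pieces of length between 1 and 2. Subadditivity of the square root gives
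$$\sum_j\sqrt{s_j}\le C\sum_{k\ge0}(z_J+k)^{-3/2}\le Cz_J^{-1/2}.\qquad\blacksquare$$

### Step 7: Choice of the scales

**Proof of the lower bound in (a).** Take $z_j=z_1-(j-1)$, and let $J$ be the largest integer with $z_{J+1}\ge\sqrt{\ln L}$. Then (11) holds for $m\ge m_0$, and Lemma 4 gives $V_1\le1+C/L$.

By (14), the $j$th summand in Lemma 5 is at least $2/z_j-C/z_j^2$. Therefore
$$V_\infty\ge2\ln(z_1/z_J)-C\ge L-\ln\ln L-C.$$
Dividing by $1+C/L$ changes this bound by at most a constant. $\blacksquare$

**Proof of the lower bound in (b).** Put
$$J=\min(r,\lceil L^2\rceil),\qquad L'=2\ln(z_1/L^2)=(1-o(1))L,\qquad z_j=z_1e^{-(j-1)L'/(2J)}.$$
Then $z_{J+1}=L^2$, and consecutive terms differ by at least $L^2L'/(2J)\ge1$. So (11) holds for large $m$, and Lemma 4 gives $V_1\le1+o(1)$.

We have $z_j^2-z_{j+1}^2=z_j^2(1-e^{-L'/J})$. The integral in (14) gives
$$2s_j\ge(1+2/L^2)^{-3}\,z_j^{-2}\,(1-e^{-L'/J}).$$
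By Lemma 5,
$$V_r\ge V_J\ge(1-CL^{-2})\,G_J(L')-C/L.$$

Concavity gives $G_J(L')\ge(L'/L)G_J(L)$. Moreover, either $J=r$, or else $G_J(L)\ge L-\frac12$ while $G_r(L)\le L$. Since also $G_r(L)\ge1-e^{-L}$, we obtain $V_r/V_1\ge(1-o(1))G_r(L)$ uniformly in $r$. $\blacksquare$

## 6. Generalization

Assumption (i) enters the upper bounds only through Lemma 3. The bound in terms of $M$ therefore allows nonstationary priors and covariate-dependent noise. It also applies to each strategy separately.

**Corollary.** *Let the priors be arbitrary independent Gaussian processes as in Section 3, let the noise variances $\lambda_i(x)>0$ be continuous, and let $M\ge m_0$. Run any strategy $\pi$ on responses simulated from the prior. Use the resulting list $D$ of sampling decisions as a fixed design for the real experiment. Then*
$$\mathbb E\,V(D)\ge\frac{V(\pi)}{\ln\ln M-\ln\ln\ln\ln M+C}.$$

*Proof.* We have
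$$V(\pi)\le\int\big(\max_i\mu_i^0-\min_i\mu_i^0\big)\,d\gamma+\int\mathbb E^\pi\max_iX_i^N(v)\,\gamma(dv).$$
Apply Lemma 2 with $\bar m=M$, and then the second inequality in (6). $\blacksquare$

The corollary applies in particular to the myopic strategy, and constructing $D$ takes no real samples. By part (a) of the theorem, no other way of choosing a fixed design can improve the denominator by more than an additive constant in the worst case.

The models of Step 5 have zero prior means. Together with (6), they also show that the best constant in the inequality $\mathbb E\max_iX_i^N\le C_M\,\mathbb EA(t)$ for sampling martingales in $\mathbb R^M$ is
$$C_M=\ln\ln M-\ln\ln\ln\ln M+O(1).$$

## 7. Concluding Remarks

- Under assumption (i), sequential sampling can be worth arbitrarily many times the best fixed design, but only if there are both many alternatives and many covariate values.
- With $r$ fixed and $m\to\infty$, each of $r$ batches can be worth as much as the best fixed design with the whole budget. With $r=\beta\ln\ln m$ batches, the largest ratio is asymptotically a fraction $\beta(1-e^{-1/\beta})$ of the fully sequential one.
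- The theorem compares values gained, which matters most at small and moderate budgets. It does not compare the remaining opportunity costs. The absolute constants have not been optimized, so the bounds are not numerically informative for a handful of alternatives.
- We do not know whether the myopic strategy attains a constant fraction of $V_\infty$ under the priors of Step 5.
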